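# Optimal parameter estimation for the stochastic wave equation from a fixed observation window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The damping and the squared wave speed of a linear stochastic hyperbolic equation are estimated from fixed linear functionals of the solution, observed up to time $T$. One functional suffices. For every window, a spectral minimum contrast estimator is shown to be strongly consistent and asymptotically normal, with variances not exceeding those of Janák's estimators. It is efficient when the information is finite. When the information is infinite, the rate $\sqrt T$ can be beaten, and optimal rates, non-Gaussian limit laws and a criterion for exact recovery in finite time are obtained. For a string with one point sensor and noise eigenvalues of order $k^{-p}$, the optimal rate for the speed is $\sqrt T$ if $p>7/2$, $\sqrt{T\log T}$ if $p=7/2$, and $T^{1/(2p-5)}$ if $5/2<p<7/2$. If $p\le 5/2$, a finite stationary record determines both parameters.

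## 1. Introduction

Inference for hyperbolic stochastic partial differential equations has been developed mainly for observations whose spatial resolution increases. The number of observed Fourier modes grows in [14] and [4], local measurements with shrinking support are used in [21] and [17], and fine grids in [16]. Less is known when the sensors are fixed and only the time horizon grows. An approximate likelihood for observations at equidistant times is studied in [15]. For continuous observation, Janák introduced minimum contrast estimators based on the norm of the solution [9] and on "observation windows", that is, fixed linear functionals of the solution [10].

We consider the equation treated in [10],
$$
\partial_t^2u=b\Delta u-2a\,\partial_tu+\eta\quad\text{in }\mathbb R_+\times D,\qquad u=0\quad\text{on }\mathbb R_+\times\partial D. \tag{1.1}
$$
Here $D\subset\mathbb R^d$ is bounded, the noise $\eta$ is white in time and of trace class in space, and $a,b>0$ are unknown. The main results of [10] (Theorems 4.6 and 4.10) concern estimators built from the mean squares of one position window and one velocity window. These estimators are asymptotically normal with rate $\sqrt T$ and strictly positive variances. We know of no later improvement for this observation scheme.

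Our aim is to find the accuracy that a window really permits. The answer depends on the diagonal entries $I_{aa},I_{bb}\in(0,\infty]$ of the information per unit time.

- For every window, both parameters can be estimated, with limiting variances at most those of [10]. If $I_{aa}$ and $I_{bb}$ are finite, the estimator is efficient (Theorem 4.2).
- If only $I_{aa}$ is finite, $b$ can be estimated faster than $\sqrt T$. Under regularity conditions on the window we find the optimal rate, the limit law and the sharp local minimax bound (Theorems 4.5 and 4.6).
- An explicit series decides whether $I_{aa}$ is finite. If it is not, an arbitrarily short stationary record determines $a$ once $b$ is given (Theorem 4.7).

All three cases occur for a string with one point sensor, where we determine the optimal rate for every power-law noise (Theorem 5.2). The additional information comes from echoes off the boundary.

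Several ingredients are classical. The contrast is Whittle's [19], with a data taper as in [2]. The limit experiment driven by fractional Brownian motion, and the optimality of the posterior mean in it, go back to Ibragimov and Has'minskii [7]. The closest analogue of the non-regular case is the estimation of a delay in a stochastic delay equation [13], [6]; the idea of describing the limit through a regularly varying $L^2$-modulus appears in [6]. The equivalence arguments follow the spectral approach of [8], and the partial identifiability before the first echo resembles [20]. Reading travel times from noise correlations is the principle of passive imaging, see for example [5].

Section 2 contains the setup and the properties of the spectral density. In Section 3 we define the estimators and prove strong consistency. Limit laws and lower bounds are proved in Section 4, and the string is treated in Section 5.

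We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\|\cdot\|_{\mathcal L}$, $\|\cdot\|_{\mathcal L_2}$ for the operator and Hilbert–Schmidt norms. Matrix inequalities are meant in the sense of quadratic forms. The Fourier transform is $\hat g(\omega)=\int e^{-i\omega t}g(t)\,dt$, its inverse is $\check g$, and a prime on a function denotes $\partial_\omega$. The constants $c,C>0$ may change from line to line.

## 2. Preliminaries

Let $\{e_k\}$ be an orthonormal basis of $L^2(D)$. As in [10], we replace $\Delta$ by a known operator $A$, denote the known spatial covariance of the noise by $Q$, and assume:

- **(A1)** $Ae_k=-\alpha_ke_k$, $\ \alpha_k>0$, $\ \alpha_k\to\infty$.
- **(A2)** $Qe_k=\lambda_ke_k$, $\ \lambda_k>0$, $\ \sum\lambda_k<\infty$.

The coordinates $u_k=\langle u,e_k\rangle$ solve
$$d\dot u_k=-(b\alpha_ku_k+2a\dot u_k)\,dt+\sqrt{\lambda_k}\,d\beta_k$$
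with independent Brownian motions $\beta_k$. The pair $X^{x_0}=(u,\dot u)$ is a continuous process in $V=\mathrm{Dom}((-A)^{1/2})\times L^2(D)$, and its initial value $x_0$ is arbitrary and unknown. The semigroup is exponentially stable [9, Theorem 3.10]. Hence there is a stationary solution $X$ such that $\|X^{x_0}(t)-X(t)\|_V$ decays exponentially almost surely.

We observe $\langle X^{x_0}(t),z\rangle_V$, $0\le t\le T$, for finitely many nonzero windows $z$, each of the form $(z_1,0)$ or $(0,z_2)$. Each observed process is a sum $\sum_kc_ku_k(t)$ with $\sum c_k^2/\alpha_k<\infty$, or the time derivative of such a sum. A maximal linearly independent family of these sums forms a process
$$U^{x_0}(t)=\sum_kc_ku_k(t)\in\mathbb R^m,$$
where now the vectors $c_k$ span $\mathbb R^m$. The record is a function of $U^{x_0}$, and it determines $U^{x_0}-U^{x_0}(0)$. Our estimators use only the latter, while our lower bounds allow the whole process to be observed.

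Let $U$ be the stationary version and $\mathbb P^T_\theta$ its law on $[0,T]$, where $\theta=(a,b)$. Its covariance function is $\check f_\theta$, with
$$
f_\theta(\omega)=\sum_k\frac{\mu_k}{D_k(\omega)}>0,\qquad \mu_k=\lambda_kc_kc_k^\top,\qquad D_k(\omega)=(b\alpha_k-\omega^2)^2+4a^2\omega^2. \tag{2.1}
$$
The true value $\theta$ lies in the interior of a compact rectangle $\Theta\subset(0,\infty)^2$. We write $f=f_\theta$ and use $\vartheta$ for a generic point of $\Theta$.

A *symbol* is an even function of $\omega$ whose values are real symmetric $m\times m$ matrices. For symbols put
$$\langle\psi_1,\psi_2\rangle=\frac1{4\pi}\int_{\mathbb R}\operatorname{tr}\psi_1\psi_2,\qquad \|\psi\|^2=\langle\psi,\psi\rangle,\qquad\|\psi\|_*=\|\psi\|+\sup_{|\omega|\le1}|\psi(\omega)|.$$
Let $\mathbf 1_\Omega$ be the indicator of $[-\Omega,\Omega]$, and for $i,j\in\{a,b\}$ define
$$
\psi_\vartheta=f^{-1/2}(f_\vartheta-f)f^{-1/2},\qquad s_j=f^{-1/2}(\partial_jf)f^{-1/2},\qquad I_\Omega=\big(\langle s_i\mathbf 1_\Omega,s_j\rangle\big)_{i,j}.
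$$
Set $I_{aa}=\|s_a\|^2$ and $I_{bb}=\|s_b\|^2$. If both are finite, let $I=\lim_{\Omega\to\infty}I_\Omega$.

**Lemma 2.1.** *The following hold uniformly on $\Theta$.*

1) *The function $\ell=|f^{-1/2}f'f^{-1/2}|$ is bounded, and*
$$f(\omega+h)\le C(1+|h|)^4f(\omega),\qquad |f^{-1/2}(\omega)f^{1/2}(\omega+h)-\mathrm{Id}|\le C|h|(1+|h|)^2 .$$

2) *The function $f_\vartheta(\omega)$ is bounded and smooth in $(\vartheta,\omega)$. Its inverse and all its derivatives grow at most polynomially in $\omega$.*

3) *We have $\|\psi_\vartheta\mathbf 1_1\|\ge c|\vartheta-\theta|$, and $I_1$ is positive definite.*

*Proof.* 1) We have $D_k(\omega)=|i\omega-l_+|^2|i\omega-l_-|^2$, where $l_\pm=-a\pm\sqrt{a^2-b\alpha_k}$ have real parts at most $-c$. Therefore
$$D_k(\omega)\le C(1+|h|)^4D_k(\omega+h),\qquad |D_k'|\le CD_k, \tag{2.2}$$
which gives the first two claims. In an eigenbasis of $f(\omega)$ with eigenvalues $\sigma_i^2$, the entries of $f^{-1/2}(f^{1/2})'$ are $f'_{ij}/(\sigma_i(\sigma_i+\sigma_j))$. So $|f^{-1/2}(f^{1/2})'|\le\ell$, and the $h$-derivative of $f^{-1/2}(\omega)f^{1/2}(\omega+h)$ is at most $C(1+|h|)^2$.

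2) We have $D_k\ge c\alpha_k$, and (2.2) gives $D_k\ge c\alpha_k^2(1+|\omega|)^{-4}$. Hence every derivative of $D_k$ is at most $C(1+|\omega|)^CD_k$, and (2.1) may be differentiated termwise. By 1), $f\ge c(1+|\omega|)^{-4}\mathrm{Id}$.

3) The matrix $f_\theta(0)=b^{-2}\sum\mu_k\alpha_k^{-2}$ depends only on $b$, and $\partial_a\operatorname{tr}f_\theta(\omega)<0$ for $\omega\ne0$. Thus $\vartheta\mapsto f_\vartheta\mathbf 1_1$ is an injective immersion of a compact set into $L^2$. ∎

Put $G_\vartheta=\omega^4f_\vartheta$, $G=G_\theta$, and use the local coordinates $\vartheta(x,y)=(ae^{x+y},be^{2y})$. By (2.1), the variable $y$ acts by dilation:
$$G_{\vartheta(x,y)}(\omega)=G_{\vartheta(x,0)}(e^{-y}\omega),\qquad a\,\partial_aG+2b\,\partial_bG=-\omega G'. \tag{2.3}$$
We abbreviate $\psi_{x,y}=\psi_{\vartheta(x,y)}$. Let
$$m_n=\sum_{k:\ n-1<\sqrt{\alpha_k}\le n}\operatorname{tr}\mu_k,\qquad \mathcal E(\omega)=\sum_{n\ge1}\frac{n^2m_n}{(1+|n-|\omega||)^2}.$$
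We use two conditions on the windows. Neither involves $\theta$.

- **(W1)** $\sum n^4m_n^2<\infty$.
- **(W2)** $\sum n^{4+\varepsilon}m_n^2<\infty$ for some $\varepsilon\in(0,1]$.

Under (W1), the matrix $\Sigma=\sum\mu_k$ is finite and positive definite, and $\mathcal E$ is bounded, vanishes at infinity and belongs to $L^2$ by Young's inequality. Under (W2), the same inequality gives $|\omega|^{\varepsilon/2}\mathcal E\in L^2$.

**Lemma 2.2.** *We have $I_{aa}<\infty$ if and only if (W1) holds. In that case:*

1) *Uniformly on $\Theta$, $f_\vartheta\asymp(1+|\omega|)^{-4}\mathrm{Id}$ and*
$$|G-\Sigma|+|G'|+|\partial_aG|\le C\mathcal E(\omega/\sqrt b). \tag{2.4}$$

2) *We have $\ell\in L^2$ and $\|\psi_\vartheta\|+\|\psi_\vartheta'\|\le C$. Moreover, $\psi_{x,y}=\psi_{0,y}+xas_a+o(|x|)$ in $L^2$ as $(x,y)\to0$.*

3) *We have $I_{bb}<\infty$ if and only if $\omega G'\in L^2$. This holds if $\sum n^6m_n^2<\infty$.*

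*Proof.* Let $\omega\ge0$, $\kappa=\sqrt{b\alpha_k}\ge c$ and $g_k=\omega^4/D_k$. Then
$$D_k\asymp(\kappa+\omega)^2(1+|\kappa-\omega|)^2,\qquad \omega\le C\kappa(1+|\kappa-\omega|), \tag{2.5}$$
$$g_k-1=\frac{2\kappa^2\omega^2-\kappa^4-4a^2\omega^2}{D_k},\quad \partial_ag_k=-\frac{8a\omega^6}{D_k^2},\quad g_k'=\frac{\omega^3\big(4\kappa^2(\kappa^2-\omega^2)+8a^2\omega^2\big)}{D_k^2}.$$
Hence
$$|g_k-1|+|\partial_ag_k|\le\frac{C\kappa^2}{(1+|\kappa-\omega|)^2},\qquad |g_k'|\le\frac{C\kappa^2}{(1+|\kappa-\omega|)^3}. \tag{2.6}$$

Assume (W1). Summation of (2.6) gives (2.4), and Lemma 2.1 completes 1). On $|\omega|\ge1$ we have $G\asymp\mathrm{Id}$ and $\psi_\vartheta=G^{-1/2}(G_\vartheta-G)G^{-1/2}$, while on $|\omega|\le1$ all the symbols are smooth. So (2.4) gives $I_{aa}<\infty$ and the bounds in 2). It also shows that $\partial_x\psi_{x,y}$ has uniformly small $L^2$-tails. This derivative is therefore continuous in $L^2$, which proves the expansion. Part 3) follows from (2.3) and $|\omega g_k'|\le C\kappa^3(1+|\kappa-\omega|)^{-2}$.

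Conversely, let $I_{aa}<\infty$ and put $y_n=n^2\operatorname{tr}f(\sqrt b\,n)\le Cn^2$. For $|\omega/\sqrt b-n|\le1/2$ we have $\operatorname{tr}f(\omega)\asymp y_n/n^2$ and $|\partial_a\operatorname{tr}f(\omega)|\ge cm_n/n^2$. Since $|\partial_a\operatorname{tr}f|\le|s_a|\operatorname{tr}f$, the sequence $m_n/y_n$ is square summable. By (2.5),
$$y_n\le C(\mathcal Km)_n,\qquad (\mathcal Km)_n=\sum_j\frac{n^2m_j}{(n+j)^2(1+|n-j|)^2}.$$
As $m_j/y_j\to0$, for every $\delta>0$ we get $y_n\le C_\delta n^{-2}+\delta(\mathcal Ky)_n$. The operator $\mathcal K$ maps each of the sequences $n^2$ and $n^{-2}$ to at most a constant multiple of itself. Iterating with a small $\delta$ gives $y_n\le Cn^{-2}$. Thus $n^2m_n\le Cm_n/y_n$, and (W1) follows. ∎

We represent $U=f^{1/2}W$, where $W$ is white noise on $L^2(\mathbb R;\mathbb R^m)$. On this space symbols act as Fourier multipliers and functions of time act by multiplication. For a function $g$ of time,
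$$\|\psi g\|_{\mathcal L_2}^2=2\|\psi\|^2\int g^2. \tag{2.7}$$
For a self-adjoint Hilbert–Schmidt operator $M$ with eigenvalues $\nu_j$ and orthonormal eigenvectors $h_j$, put $J(M)=\sum\nu_j(W(h_j)^2-1)$. We use the following standard facts (see [11], [3]).

- **(G1)** $\mathbb EJ(M)^2=2\|M\|_{\mathcal L_2}^2$ and $\mathbb P\big(|J(M)|>C\sqrt x\|M\|_{\mathcal L_2}+Cx\|M\|_{\mathcal L}\big)\le2e^{-x}$. If $\|M_T\|_{\mathcal L}\to0$ and $2\|M_T\|^2_{\mathcal L_2}\to\sigma^2$, then $J(M_T)\to N(0,\sigma^2)$ in law.
- **(G2)** If $Y=\mathrm{const}+J(M)$, then $\|Y\|_{L^n}\le Cn\|Y\|_{L^2}$ and $\mathbb P(|Y|>x\|Y\|_{L^2})\le Ce^{-cx}$.
- **(G3)** (Feldman–Hájek) If $\mathrm{Id}+M\ge c\,\mathrm{Id}$, the centred Gaussian law with covariance $\mathrm{Id}+M$ is equivalent to that of $W$. Its log-density is $\frac12\sum\big[\frac{\nu_j}{1+\nu_j}W(h_j)^2-\log(1+\nu_j)\big]$.

Fix a smooth nondecreasing function $\chi_0$ which vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. A *taper* is a function $\chi(t)=\chi_0(t-t_0)\chi_0(t_1-t)$. In particular, let
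$$\chi_T(t)=\chi_0(t-\sqrt T)\,\chi_0(T-t).$$
Let $\Pi$ be the projection onto the closure of $f^{1/2}L^2(0,T)$. Observing $U$ on $[0,T]$ means observing $W$ on the range of $\Pi$. Under $\mathbb P_\vartheta^T$, the covariance on this range is $\mathrm{Id}+\Pi\psi_\vartheta\Pi$.

**Lemma 2.3.** *Let $\psi\in L^2\cap L^\infty$ be a symbol. For a taper $\chi$ put $F_\chi=f^{-1/2}\chi f^{1/2}=\chi+E_\chi$. Uniformly over all tapers,*
$$\|E_\chi\|_{\mathcal L}\le C,\qquad\|\psi E_\chi\|_{\mathcal L_2}+\|\psi E_\chi^*\|_{\mathcal L_2}\le C\|\psi\|. \tag{2.8}$$
*Moreover, $\|\psi\Pi\|_{\mathcal L_2}\le C\sqrt{1+T}\,\|\psi\|$, and for $T\ge9$,*
$$\|\Pi\psi\Pi-\chi_T\psi\chi_T\|_{\mathcal L_2}\le CT^{1/4}\|\psi\|. \tag{2.9}$$

*Proof.* The derivatives of tapers are bounded in $L^1$, so $|h\hat\chi(h)|\le C_N(1+|h|)^{-N}$ for all $N$. In the frequency domain, $E_\chi$ has the kernel
$$(2\pi)^{-1}\hat\chi(\omega-\omega_1)\big(f^{-1/2}(\omega)f^{1/2}(\omega_1)-\mathrm{Id}\big).$$
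By Lemma 2.1 it is bounded by $C(1+|\omega-\omega_1|)^{-2}$, which gives (2.8).

Let $\tilde\chi(t)=\chi_0(t+1)\chi_0(T+1-t)$. Since $\tilde\chi=1$ on $[0,T]$, we have $F_{\tilde\chi}^*\Pi=\Pi$. Now (2.7) and (2.8) give the bound on $\psi\Pi$. The range of $F_{\chi_T}^*$ lies in that of $\Pi$, so $F_{\chi_T}\Pi=F_{\chi_T}$. Therefore
$$\psi\Pi-\psi F_{\chi_T}=\psi(F_{\tilde\chi}^*-F_{\chi_T})\Pi.$$
As $\int(\tilde\chi-\chi_T)^2\le C\sqrt T$, we get $\|\psi\Pi-\psi\chi_T\|_{\mathcal L_2}\le CT^{1/4}\|\psi\|$. This bound and its adjoint give (2.9). ∎

## 3. Parameter estimation

In asymptotic statements $T$ runs through the integers; for other $T$ one uses the record up to $\lfloor T\rfloor$. Put $\tau_T=\int\chi_T^2$ and
$$d_T(\omega)=\int e^{-i\omega t}\chi_T(t)\Big(U^{x_0}(t)-\frac1{\tau_T}\int\chi_T^2U^{x_0}\Big)dt .$$
Adding a constant to $U^{x_0}$ does not change $d_T$, so $d_T$ is observable. Define the contrast
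$$L_T(\vartheta)=\frac1{4\pi}\int_{-\Omega}^{\Omega}\big(d_T^*f_\vartheta^{-1}d_T+\tau_T\log\det f_\vartheta\big)\,d\omega, \tag{3.1}$$
and let $\hat\theta_T=(\hat a_T,\hat b_T)$ be a measurable minimizer over $\Theta$. We use two choices of $\Omega$:

1. the *narrow band* $\Omega=\log T$, for arbitrary windows;
2. the *broad band* $\Omega=T^{\log T}$, for windows satisfying (W1).

Let $d_T^\circ$ be $d_T$ computed from the stationary process $U$, and put
$$q_T(\psi)=\frac1{4\pi}\int\big(d_T^{\circ*}f^{-1/2}\psi f^{-1/2}d_T^\circ-\tau_T\operatorname{tr}\psi\big)d\omega,\qquad N_T(\psi)=\tfrac12J(\chi_T\psi\chi_T),$$
$$\phi_\vartheta=\psi_\vartheta(\mathrm{Id}+\psi_\vartheta)^{-1}\mathbf 1_\Omega,\qquad K_T(\vartheta)=\frac1{4\pi}\int\operatorname{tr}\big(-\phi_\vartheta-\log(\mathrm{Id}-\phi_\vartheta)\big)d\omega .$$
By (2.7), $\mathbb EN_T(\psi)^2\le T\|\psi\|^2$. The integrand of $K_T$ is nonnegative, so Lemma 2.1 gives $K_T(\vartheta)\ge c|\vartheta-\theta|^2$.

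**Lemma 3.1.** *For both bands,*
$$L_T(\theta)-L_T(\vartheta)=q_T(\phi_\vartheta)-\tau_TK_T(\vartheta)+o(1)\quad\text{in }C^3(\Theta),\ \text{a.s.} \tag{3.2}$$
*For every bounded symbol $\psi$ supported in $[-\Omega,\Omega]$,*
$$\|q_T(\psi)-N_T(\psi)\|_{L^2(\mathbb P)}\le C(\log T)^2\|\psi\|_*. \tag{3.3}$$

*Proof.* For the stationary process (3.2) is an identity. Almost surely,
$$\int|d_T^\circ|^2\le2\pi\int_0^T|U|^2=O(T),\qquad\int|d_T-d_T^\circ|^2=O(e^{-c\sqrt T}).$$
On the band, $f_\vartheta^{-1}$ and its derivatives are $O(\Omega^C)$. This proves (3.2).

Write $\chi=\chi_T$. The function $f^{-1/2}d_T^\circ$ is the Fourier transform of $FW$, where $F=F_\chi-R$ and
$$R\varphi=\tau_T^{-1}f^{-1/2}\Big(\chi\int\chi^2f^{1/2}\varphi\Big).$$
The operator $R$ has rank at most $m$, and
$$\|\psi R\|_{\mathcal L_2}^2\le\frac CT\int|\psi|^2|\hat\chi|^2(1+|\omega|)^4d\omega\le C\|\psi\|_*^2.$$
In the same way $\|R\|_{\mathcal L}\le C$. We have
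$$2q_T(\psi)=J(F^*\psi F)+\operatorname{Tr}(F^*\psi F-\chi\psi\chi),$$
and (2.8) gives $\|F^*\psi F-\chi\psi\chi\|_{\mathcal L_2}\le C\|\psi\|_*$.

In the trace, the terms containing $R$ have rank at most $m$ and contribute $O(\|\psi\|_*)$. The rest equals $(2\pi)^{-1}\int\operatorname{tr}\psi\beta$, where
$$\beta(\omega)=\frac1{2\pi}\int|\hat\chi(h)|^2f^{-1/2}(\omega)\big(f(\omega+h)-f(\omega)\big)f^{-1/2}(\omega)\,dh .$$
By Lemma 2.1,
$$|\beta(\omega)|\le C\int|\hat\chi(h)|^2|h|(1+|h|)^4\int_0^1\ell(\omega+rh)\,dr\,dh.$$
Also $\int|\hat\chi(h)|^2|h|(1+|h|)^4dh\le C\log T$. For the narrow band, $\ell$ is bounded and so $\|\beta\mathbf 1_\Omega\|\le C(\log T)^{3/2}$. For the broad band, $\ell\in L^2$ and so $\|\beta\|\le C\log T$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 3.2.** *For both bands and every initial condition,*
$$|\hat\theta_T-\theta|=O\big(T^{-1/2}(\log T)^C\big)\quad\text{a.s.}$$
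*For the broad band, moreover, $\|\phi_{\hat\theta_T}\|=O(T^{-1/2}(\log T)^3)$ a.s.*

*Proof.* By (3.3), $\|q_T(\psi)\|_{L^2(\mathbb P)}\le C\sqrt T\|\psi\|_*$. Take a grid in $\Theta$ of mesh $(T\Omega)^{-C_1}$ with $C_1$ large. It has at most $e^{C(\log T)^2}$ points. Apply (G2) with $x=c(\log T)^3$ at each grid point, and then the Borel–Cantelli lemma. Both $q_T(\phi_\vartheta)$ and $\|\phi_\vartheta\|_*$ have Lipschitz constants $O(T\Omega^C)$. Hence, almost surely for large $T$,
$$|q_T(\phi_\vartheta)|\le\sqrt T(\log T)^3\|\phi_\vartheta\|_*+1\qquad\text{for all }\vartheta\in\Theta. \tag{3.4}$$
Since $L_T(\hat\theta_T)\le L_T(\theta)$, (3.2) gives
$$\tau_TK_T(\hat\theta_T)\le\sqrt T(\log T)^3\|\phi_{\hat\theta_T}\|_*+2.$$
For the narrow band, $\|\phi_\vartheta\|_*\le(\log T)^C|\vartheta-\theta|$. For the broad band, the eigenvalues of $\mathrm{Id}-\phi_\vartheta$ stay in a compact subset of $(0,\infty)$, so $K_T(\vartheta)\ge c\|\phi_\vartheta\|_*^2$. Together with $K_T(\vartheta)\ge c|\vartheta-\theta|^2$, these bounds prove both claims. ∎

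*Remark 3.3.* With the two windows of [10], the set $\Theta$ need not be known in advance. Take $\Theta=[1/k,k]^2$, where $k$ is the least integer such that the strongly consistent estimator of [10] lies in $[2/k,k/2]^2$. Eventually $k$ takes at most two values, and by Theorem 3.2 the two sets of minimizers eventually coincide.

## 4. Limit laws and optimality of the estimators

### 4.1. Asymptotic normality for arbitrary windows

**Lemma 4.1.** 1) *Let $\psi_T$ be symbols supported in $[-\Omega_T,\Omega_T]$, $1\le\Omega_T\le\infty$, and continuously differentiable there. Assume $\|\psi_T\|=O(T^{-1/2})$ and $\|\psi_T'\|=O(1)$. Then $\sup|\psi_T|\to0$ and $\mathbb EN_T(\psi_T)^2=T\|\psi_T\|^2+o(1)$. If $T\|\psi_T\|^2\to\sigma^2$, then $N_T(\psi_T)\to N(0,\sigma^2)$ in law.*

2) *Assume (W1) and $\|\psi_{\vartheta_T}\|=O(T^{-1/2})$. Then, under $\mathbb P_\theta^T$,*
$$\log\frac{d\mathbb P^T_{\vartheta_T}}{d\mathbb P_\theta^T}=N_T(\psi_{\vartheta_T})-\frac T2\|\psi_{\vartheta_T}\|^2+o_{\mathbb P}(1). \tag{4.1}$$

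*Proof.* 1) We have $\sup|\psi_T|^2\le C\|\psi_T\|(\|\psi_T\|+\|\psi_T'\|)=O(T^{-1/2})$. Integration by parts gives
$$\int_{|t|>T^{3/4}}|\check\psi_T|^2\le C\big(T^{-3/4}\sup|\psi_T|^2+T^{-3/2}\|\psi_T'\|^2\big)=o(1/T).$$
Furthermore,
$$\mathbb EN_T(\psi_T)^2=\frac12\int|\check\psi_T(t)|^2\int\chi_T^2(s)\chi_T^2(s+t)\,ds\,dt .$$
The inner integral is at most $T$, and it is $T(1+o(1))$ uniformly in $|t|\le T^{3/4}$. This proves the variance formula, and (G1) gives the limit law.

2) Part 1) applies by Lemma 2.2. The operator $M=\Pi\psi_{\vartheta_T}\Pi$ is bounded in $\mathcal L_2$ and tends to zero in $\mathcal L$. By (G3), the log-density equals $\frac12J(M)-\frac14\|M\|_{\mathcal L_2}^2+o_{\mathbb P}(1)$. Now use (2.9) and the variance formula. ∎

The matrices $I_\Omega^{-1}$ decrease in $\Omega$, so $\mathcal V=\lim_{\Omega\to\infty}I_\Omega^{-1}$ exists. It is singular exactly when $I_{aa}+I_{bb}=\infty$.

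**Theorem 4.2.** *Let the windows and the initial condition be arbitrary, and use the narrow band.*

1) *In law, $\sqrt T\,I_{\log T}^{1/2}(\hat\theta_T-\theta)\to N(0,\mathrm{Id})$ and $\sqrt T(\hat\theta_T-\theta)\to N(0,\mathcal V)$.*

2) *The variances $\mathcal V_{aa}$ and $\mathcal V_{bb}$ do not exceed those in [10, Theorems 4.6 and 4.10] for estimators based on the same windows.*

3) *If $I_{aa},I_{bb}<\infty$, then $(\mathbb P_\vartheta^T)$ is locally asymptotically normal at $\theta$ with rate $\sqrt T$ and information $I$. The estimator $\hat\theta_T$ is regular and attains the bound $\mathcal V=I^{-1}$ of the convolution theorem [18, Chapter 8].*

4) *If $I_{aa}<\infty=I_{bb}$, then $\mathcal V=\operatorname{diag}(1/I_{aa},0)$. The value $1/I_{aa}$ is the efficiency bound for $a$ even when $b$ is known.*

*Proof.* 1) Let $s=(s_a,s_b)$. At $\vartheta=\theta$ we have $\nabla\phi_\vartheta=s\mathbf 1_\Omega$, $\nabla K_T=0$ and $\nabla^2K_T=I_\Omega$. By Lemma 3.1,
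$$\nabla L_T(\theta)=-N_T(s\mathbf 1_\Omega)+o_{\mathbb P}(\sqrt T),\qquad\nabla^2L_T(\theta)=TI_\Omega+o_{\mathbb P}(T).$$
The third derivatives of $L_T$ are $O(T(\log T)^C)$ on $\Theta$. By Theorem 3.2, eventually $\nabla L_T(\hat\theta_T)=0$, and the formula for the Hessian holds uniformly between $\theta$ and $\hat\theta_T$. Since $I_\Omega^{-1}$ is bounded,
$$\sqrt T\,I_\Omega^{1/2}(\hat\theta_T-\theta)=T^{-1/2}I_\Omega^{-1/2}N_T(s\mathbf 1_\Omega)+o_{\mathbb P}(1). \tag{4.2}$$
For $w\in\mathbb R^2$, the symbol $T^{-1/2}w^\top I_\Omega^{-1/2}s\mathbf 1_\Omega$ has norm $|w|T^{-1/2}$ and satisfies the assumptions of Lemma 4.1. This proves 1).

2) Each estimator in question is a smooth function $g$ of the mean squares of the observed processes. These mean squares converge to
$$M_i(\theta)=\frac1{2\pi}\int\omega^{2n_i}v_i^\top f_\theta v_i\,d\omega$$
with fixed vectors $v_i$. For a position window $n_i=0$ and $M_i=\mathrm{const}/(ab)$. For a velocity window $n_i=1$ and $M_i=\mathrm{const}/a$. The function $g\circ M$ is the estimated coordinate, so its gradient $e$ is a coordinate vector. By the delta method, Isserlis' formula and Plancherel's theorem, the limiting variance is $\|\psi\|^2$ with
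$$\psi=2\sum_i\partial_ig(M(\theta))\,\omega^{2n_i}f^{1/2}v_iv_i^\top f^{1/2}.$$
Here (G2) justifies passing to the limit in the variances.

Put $e_\Omega=\langle\psi,s\mathbf 1_\Omega\rangle$. We claim that $e_\Omega\to e$ along a sequence $\Omega\to\infty$. For the derivative in $a$, this follows by dominated convergence from $0\le-\partial_af\le2f/a$. For the derivative in $b$, integrate by parts using $a\partial_af+2b\partial_bf=-4f-\omega f'$. The integrals converge to $(2n_i-3)M_i=(a\partial_a+2b\partial_b)M_i$. The boundary terms are multiples of $\Omega^{2n_i+1}v_i^\top f(\Omega)v_i$, and they vanish along a common sequence because $\sum_iM_i<\infty$. This proves the claim. By Bessel's inequality, $\|\psi\|^2\ge e_\Omega^\top I_\Omega^{-1}e_\Omega\to e^\top\mathcal Ve$.

3) By Lemma 2.2, (W1) holds and $\omega G'\in L^2$. Dilations are strongly continuous in $L^2$, so (2.3) gives $\psi_{0,y}=y(as_a+2bs_b)+o(|y|)$. Together with Lemma 2.2, this yields
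$$\sqrt T\psi_{\theta+w/\sqrt T}\to w^\top s\quad\text{in }L^2.$$
Now (4.1) is the asserted local asymptotic normality, with central sequence $\Delta_T=T^{-1/2}N_T(s\mathbf 1_\Omega)$. By (4.2), $\sqrt T(\hat\theta_T-\theta)=I^{-1}\Delta_T+o_{\mathbb P}(1)$, and Le Cam's third lemma gives regularity.

4) The unit vectors $s_b\mathbf 1_\Omega/\|s_b\mathbf 1_\Omega\|$ tend weakly to zero, so they become orthogonal to $s_a$. This gives $\mathcal V$. The proof of 3) applies to the submodel with $b$ fixed. ∎

*Remark 4.3.* The gain is visible already for the coordinate windows $(e_j,0)$ and $(0,e_k)$ with $j\ne k$. The variances in [10, Remark 4.12] are $a$ and $4ab/\alpha_j+2b^2/a$. Evaluating the integrals that define $I$ gives instead $\mathcal V=\operatorname{diag}\big(a/2,\ 4ab/(\alpha_j+\alpha_k)\big)$.

### 4.2. Windows with infinite information about $b$

Throughout this subsection we assume (W2) and $I_{bb}=\infty$, and we use the broad band. The rate is governed by the *dilation modulus*
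$$\varrho(h)=\big\|\Sigma^{-1/2}\big(G(e^{-h}\,\cdot)-G\big)\Sigma^{-1/2}\big\|,\qquad h\ge0 .$$
It is continuous and $\varrho(0)=0$. By Lemma 2.2 and Fatou's lemma, $\varrho(h)/h\to\infty$ as $h\to0$. Let $r_T$ be the least positive solution of
$$T\varrho(r_T)^2=1 .$$
Then $r_T=o(T^{-1/2})$. We consider the following growth condition.

- **(W3)** There is $\gamma>0$ such that $\varrho(rh)\le Cr^\gamma\varrho(h)$ for $0<r\le1$ and all small $h$.

By Potter's bounds [1, Theorem 1.5.6], it holds if $\varrho$ is regularly varying at zero with an index $H\in(0,1]$.

**Lemma 4.4.** *As $(x,y),(x',y')\to0$,*
$$\|\psi_{0,y}-\psi_{0,y'}\|=(1+o(1))\varrho(|y-y'|),\qquad\|\psi_{x,y}\|^2=(1+o(1))\big(a^2I_{aa}x^2+\varrho(|y|)^2\big),$$
*and $\psi_{0,y}/\varrho(|y|)\to0$ weakly. For some $\gamma_1>0$, near the origin,*
$$\|\phi_{\vartheta(x,y)}-\phi_{\vartheta(x',y')}\|_*\le C\big(|x-x'|+\varrho(|y-y'|)+|x||y-y'|^{\gamma_1}\big). \tag{4.3}$$
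*Finally, $\sup_\Theta\|\psi_\vartheta(1-\mathbf 1_\Omega)\|=o(T^{-1/2})$.*

*Proof.* A fixed bounded range of frequencies contributes $O(|y-y'|)=o(\varrho(|y-y'|))$ to both sides of the first formula. At high frequencies, $G$ is close to $\Sigma$. The first formula therefore follows from (2.3) and a change of variables. The bound on bounded ranges also gives the weak convergence. Together with Lemma 2.2, these facts give the second formula.

By (2.4) and (W2), the $L^2$-norms of $\psi_{x,y}$ and $\partial_x\psi_{x,y}$ on $|\omega|>N$ are $O(N^{-\varepsilon/2})$. This proves the last claim. On $|\omega|\le N$, the symbol $\partial_x\psi_{x,y}$ is Lipschitz in $(x,y)$ with constant $O(N^C)$. Optimizing in $N$ shows that it is Hölder continuous in $L^2$, with some exponent $\gamma_1$. The identity
$$\psi_{x,y}=\psi_{0,y}+\int_0^x\partial_x\psi_{r,y}\,dr$$
now bounds $\|\psi_{x,y}-\psi_{x',y'}\|$ by the right side of (4.3). To conclude, use $|\phi_\vartheta-\phi_{\vartheta'}|\le C|\psi_\vartheta-\psi_{\vartheta'}|$ and smoothness on $|\omega|\le1$. ∎

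Besides $\hat b_T$, we consider the posterior mean associated with the contrast,
$$\tilde b_T=\frac{\int_\Theta b_1e^{-L_T(a_1,b_1)}\,da_1db_1}{\int_\Theta e^{-L_T(a_1,b_1)}\,da_1db_1}.$$
Let $B^H$ be a standard two-sided fractional Brownian motion; for $H=1$ this means $B^1(v)=vB^1(1)$. Put
$$\mathcal Z(v)=B^H(v)-\tfrac12|v|^{2H},\qquad\hat\eta_H=\operatorname{argmax}\mathcal Z,\qquad\tilde\eta_H=\frac{\int ve^{\mathcal Z(v)}dv}{\int e^{\mathcal Z(v)}dv}.$$
For $H=1$, both variables are standard normal.

**Theorem 4.5.** *Let the initial condition be arbitrary.*

1) *Almost surely, $\varrho\big(\tfrac12|\log(\hat b_T/b)|\big)=O(T^{-1/2}(\log T)^3)$.*

2) *Under (W3), $\hat a_T-a=O_{\mathbb P}(T^{-1/2})$ and $\hat b_T-b=O_{\mathbb P}(r_T)$.*

3) *If $\varrho$ is regularly varying at zero with index $H\in(0,1]$, then in law*
$$\Big(\sqrt{TI_{aa}}\,(\hat a_T-a),\ \frac{\hat b_T-b}{2br_T},\ \frac{\tilde b_T-b}{2br_T}\Big)\to(\zeta,\hat\eta_H,\tilde\eta_H),$$
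*where $\zeta$ is standard normal and independent of $B^H$.*

*Proof.* 1) This follows from Theorem 3.2 and Lemma 4.4.

2) Put
$$Z_T(u,v)=L_T(\theta)-L_T\big(\vartheta(u/\sqrt T,r_Tv)\big),\qquad \delta(x,y)=\sqrt T\big(|x|+\varrho(|y|)\big).$$
Fix a small square $\mathcal N=[-h_1,h_1]^2$ in the coordinates $(x,y)$. By Lemma 4.4, $\tau_TK_T\ge c\delta^2-o(1)$ on $\mathcal N$.

For $j\ge0$, let $h$ be the largest number in $[0,h_1]$ with $\sqrt T\varrho(h)\le2^j$. The set $\mathcal N\cap\{\delta\le2^j\}$ lies in the rectangle $|x|\le\min(h_1,2^j/\sqrt T)$, $|y|\le h$. Rescale this rectangle to $[-1,1]^2$. By (3.3), (G2), (4.3) and (W3), the increment of $q_T(\phi_\vartheta)$ between points $w,w'$ with $|w-w'|\le1$ has $L^n(\mathbb P)$-norm at most
$$C_n2^j|w-w'|^{\min(1,\gamma,\gamma_1)}. \tag{4.4}$$
Since $\phi_\theta=0$, Kolmogorov's criterion bounds the expected supremum of $|q_T(\phi_\vartheta)|$ on the rectangle by $C2^j$. With probability at least $1-C2^{-j_0/2}$, this supremum is therefore at most $2^{3j/2}$ for all $j\ge j_0$. Hence $|q_T(\phi_\vartheta)|\le O_{\mathbb P}(1)+C\delta^{3/2}$, and so $Z_T\le O_{\mathbb P}(1)-c\delta^2$, uniformly on $\mathcal N$. By (W3), $\delta^2\ge u^2+c(|v|^{2\gamma}-1)$ there.

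Outside $\mathcal N$, (3.4) gives $Z_T\le-cT$ for large $T$. Also $u^2+|v|^{2\gamma}\le CT$ on $\Theta$, because $\varrho(r_T)\le Cr_T^\gamma$. Altogether,
$$Z_T(u,v)\le O_{\mathbb P}(1)-c\big(u^2+|v|^{2\gamma}\big)\qquad\text{uniformly on }\Theta. \tag{4.5}$$
Since $Z_T(0,0)=0$, the maximizer of $Z_T$ is $O_{\mathbb P}(1)$. As $r_T=o(T^{-1/2})$, this proves 2).

3) Let $(u,v)$ stay bounded and write $\psi=\psi_{u/\sqrt T,r_Tv}$, with corresponding symbol $\phi$. By Lemmas 4.1 and 4.4, $\sup|\psi|\to0$ and $\|\phi-\psi\|=o(T^{-1/2})$. Hence $\tau_TK_T=\frac T2\|\psi\|^2+o(1)$, locally uniformly in $(u,v)$. By Lemma 3.1, for fixed $(u,v)$,
$$Z_T(u,v)=N_T(\psi)-\frac T2\|\psi\|^2+o_{\mathbb P}(1). \tag{4.6}$$
Regular variation gives $T\varrho(r_T|v|)^2\to|v|^{2H}$ locally uniformly. By Lemmas 2.2 and 4.4, $T$ times the inner product of the symbols at $(u,v)$ and $(u',v')$ therefore converges, locally uniformly, to
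$$a^2I_{aa}uu'+\tfrac12\big(|v|^{2H}+|v'|^{2H}-|v-v'|^{2H}\big).$$
Lemma 4.1 gives convergence of the finite-dimensional distributions, and the increment estimate used for (4.4) gives tightness on compact sets. Thus, in law and locally uniformly,
$$Z_T(u,v)\to a\sqrt{I_{aa}}\,u\zeta-\tfrac12a^2I_{aa}u^2+\mathcal Z(v).$$
The limit is a continuous Gaussian process with nondegenerate increments, and it tends to $-\infty$ at infinity. So it has a unique maximizer [12, Lemma 2.6]. By (4.5), the maximizer of $Z_T$ and the barycentre of $e^{Z_T}$ converge jointly to those of the limit.

It remains to return to $(a,b)$. The Jacobian of $\vartheta(x,y)$ is continuous, positive and bounded on $\Theta$. The ratio $(e^{2r_Tv}-1)/(2r_T)$ tends to $v$ and is bounded by $C|v|$ on $\Theta$. Finally, $\sqrt Tr_T\to0$, so $v$ does not affect the limit of $\hat a_T$. ∎

The next theorem gives the matching lower bounds. Write $b_y=be^{2y}$.

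**Theorem 4.6.** *Let $b_T^*$ be any estimator based on $U|_{[0,T]}$.*

1) *There is $c_0>0$ such that, for $T\ge1$ and all small $h>0$ with $T\varrho(h)^2\le c_0$,*
$$\max_{y\in\{0,h\}}\mathbb P^T_{\vartheta(0,y)}\big(|b_T^*-b_y|\ge bh\big)\ge\tfrac14 .$$
*Under (W3) one may take $h=cr_T$, so the rate $r_T$ is optimal.*

2) *If $\varrho$ is regularly varying at zero with index $H\in(0,1]$, then*
$$\lim_{N\to\infty}\liminf_{T\to\infty}\sup_{|y|\le Nr_T}\mathbb E_{\vartheta(0,y)}\Big(\frac{b_T^*-b_y}{2br_T}\Big)^2\ge\mathbb E\tilde\eta_H^2 .$$
*The estimator $\tilde b_T$ attains this bound in law: for $y=r_Tv$ with any fixed $v$, $(\tilde b_T-b_y)/(2br_T)\to\tilde\eta_H$ under $\mathbb P^T_{\vartheta(0,y)}$.*

*Proof.* 1) Let $M=\Pi\psi_{0,h}\Pi$. By Lemmas 2.3 and 4.4, $\|M\|_{\mathcal L_2}\le C\sqrt{c_0}\le1/2$ for small $c_0$. The Kullback–Leibler divergence is then $\frac12\sum(\nu_j-\log(1+\nu_j))\le\frac12\|M\|_{\mathcal L_2}^2$. By Pinsker's inequality, the total variation distance is at most $1/4$. Since $b_h-b\ge2bh$, the claim follows.

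2) By (4.1) and (4.6), $Z_T(0,v)$ equals the log-likelihood ratio up to $o_{\mathbb P}(1)$. We also use a shift property, which follows from the Cameron–Martin formula and stationarity of increments: under $e^{\mathcal Z(v)}d\mathbb P$, the process $\mathcal Z(v+\cdot)-\mathcal Z(v)$ has the original law of $\mathcal Z$. The statement about $\tilde b_T$ follows from this property and Le Cam's third lemma.

Fix $N$ and a subsequence realizing the lower limit, which we may assume finite. Then $Y_T=(b_T^*-b)/(2br_T)$ is tight under $\mathbb P_\theta^T$. Along a further subsequence, $(Y_T,Z_T(0,\cdot))\to(Y,\mathcal Z)$ in law in $\mathbb R\times C[-N,N]$. By Fatou's lemma, the lower limit is at least $\mathbb E(Y-v)^2e^{\mathcal Z(v)}$ for every $|v|\le N$.

Let $\eta[r,s]$ be the barycentre of $e^{\mathcal Z}$ on $[r,s]$. Average over $v$, minimize over $Y$, and apply the shift property. This gives the lower bound
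$$\frac1{2N}\int_{-N}^N\mathbb E\big(\eta[-N,N]-v\big)^2e^{\mathcal Z(v)}dv=\frac12\int_{-1}^1\mathbb E\,\eta[-N(1+r),N(1-r)]^2\,dr .$$
Let $N\to\infty$ and use Fatou's lemma again. ∎

### 4.3. Windows with infinite information about $a$

**Theorem 4.7.** *Let $T>0$ be arbitrary.*

1) *If (W1) holds, the laws $\mathbb P^T_\vartheta$ are mutually equivalent.*

2) *If (W1) fails, then for every $b$ there is a function of the record which equals $a$ almost surely under $\mathbb P^T_{(a,b)}$, for every $a$.*

*Proof.* 1) This follows from Lemmas 2.2 and 2.3 and from (G3).

2) Condition (W1) fails for some coordinate of $U$, so we may assume $m=1$. Let $\chi(t)=\chi_0(t)\chi_0(T-t)$ and $d=\widehat{\chi U}$. The function
$$P_a=\mathbb E_{(a,b)}|d|^2=(2\pi)^{-1}|\hat\chi|^2*f_{(a,b)}$$
decreases in $a$. Fix rational $a_1<a_2$, write $f_i=f_{(a_i,b)}$, and put $g=(P_{a_1}-P_{a_2})/f_2\ge0$. By (2.1) and (2.2),
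$$(f_1-f_2)(\omega+h)\ge c|\partial_af_2(\omega)|\qquad\text{for }|\omega|\ge2,\ |h|\le1.$$
Hence $g\notin L^2$ by Lemma 2.2. Consider
$$Y_N=\int_{-N}^N\frac{g\,(|d|^2-P_{a_2})}{f_2}\,d\omega\Big/\int_{-N}^Ng^2\,d\omega .$$
Its mean is at least $1$ if $a\le a_1$, and at most $0$ if $a\ge a_2$. Since $f_{(a,b)}\asymp f_2$, (G1), (2.7) and (2.8) bound its variance by $C/\int_{-N}^Ng^2$. So $Y_N-\mathbb EY_N\to0$ almost surely along a deterministic subsequence that does not depend on $a$. These tests, over all rational pairs, determine $a$.

Replacing $U$ by the observable process $U-U(0)$ changes the numerator of $Y_N$ by an amount bounded in $N$, because $\hat\chi$ decays rapidly. ∎

## 5. Example

Consider the string $D=(0,1)$, with $e_k=\sqrt2\sin(\pi k\,\cdot)$, $\alpha_k=\pi^2k^2$ and $\lambda_k=(\pi k)^{-p}$, $p>1$. We observe the displacement $u(t,\xi_0)$ at one point, and by symmetry we take $0<\xi_0\le1/2$. This is the position window $z_1(\xi)=\min(\xi,\xi_0)-\xi\xi_0$, for which
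$$\mu_k=(\pi k)^{-p}w_k,\qquad w_k=1-\cos2\pi k\xi_0 .$$
Here $\Sigma=\sum\mu_k$ is finite for every $p>1$. Put $\nu=\sqrt b$. By Poisson summation,
$$\Psi(\omega):=\frac{\nu^p}4\sum_{k\in\mathbb Z}\frac{w_k}{(\omega-\pi\nu k)^2+a^2}=\sum_t\Psi_te^{i\omega t},$$
$$\Psi_t=\frac{\nu^{p-1}}{4a}e^{-a|t|}\Big(\mathbf 1_{\mathbb Z}\big(\tfrac{\nu t}2\big)-\tfrac12\mathbf 1_{\mathbb Z}\big(\tfrac{\nu t}2-\xi_0\big)-\tfrac12\mathbf 1_{\mathbb Z}\big(\tfrac{\nu t}2+\xi_0\big)\Big).$$
The positive times $t$ with $\Psi_t\ne0$ are the return times of waves to the sensor. The first of them is $t_*=2\xi_0/\sqrt b$. Since $w_k+w_{k+1}\ge c$, we have $\inf\Psi>0$.

**Lemma 5.1.** *Let $1<p\le7/2$. Uniformly on $\Theta$, for $\omega\ge2$,*
$$G(\omega)=\Sigma+\omega^{2-p}\Psi(\omega)+R(\omega),\qquad|R|+|R'|\le C\big(\omega^{1-p}\log\omega+\omega^{-2}\big).$$

*Proof.* In the series $G-\Sigma=\sum\mu_k(g_k-1)$ and $G'=\sum\mu_kg_k'$, put $\kappa=\pi\nu k$. By (2.6), the terms with $\kappa\notin[\omega/2,2\omega]$ are within the stated error. So are the remaining terms $-\mu_k$. For $\kappa\in[\omega/2,2\omega]$,
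$$\mu_kg_k=\frac{\nu^pw_k}4\,\omega^{2-p}\,\Phi\Big(\kappa-\omega,\frac{\kappa-\omega}\omega\Big),\qquad\Phi(z,e)=\frac{(1+e)^{-p}}{(1+e/2)^2z^2+a^2}.$$
For $-1/2\le e\le1$, the derivatives of $\Phi$ of order at most two are $O((1+z^2)^{-1})$. Replacing the second argument by $0$ therefore changes $\Phi$, and its total derivative in $\omega$, by $O(\omega^{-1}(1+|\kappa-\omega|)^{-1})$. These errors sum to $O(\omega^{-1}\log\omega)$. Extending the sums to all $k\in\mathbb Z$ costs $O(\omega^{-1})$. ∎

For $0<H<1$ define
$$\mathcal C_H=\frac{\sum_t\Psi_t^2|t|^{2H}}{2\Sigma^2\,\Gamma(2H+1)\sin\pi H},\qquad\text{and let}\qquad\mathcal C_1=\frac{\sum_t\Psi_t^2t^2}{2\pi\Sigma^2}.$$

**Theorem 5.2.** *In 1)–3) the initial condition is arbitrary. In 4) the solution is stationary.*

1) *If $p>7/2$, the narrow-band estimator is efficient with rate $\sqrt T$.*

2) *If $p=7/2$, the broad-band estimator satisfies $\sqrt{T\log T}\,(\hat b_T-b)\to N(0,8b^2/\mathcal C_1)$ in law.*

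3) *If $5/2<p<7/2$ and $H=p-5/2$, the broad-band estimators satisfy*
$$\frac{(\mathcal C_HT)^{1/(2p-5)}}{2b}\big(\hat b_T-b,\ \tilde b_T-b\big)\to(\hat\eta_H,\tilde\eta_H)\quad\text{in law}.$$
*In 2) and 3), $\sqrt T(\hat a_T-a)\to N(0,1/I_{aa})$, and both lower bounds of Theorem 4.6 hold.*

4) *If $1<p<5/2$, there is a function of the record which equals $(a,b)$ almost surely whenever $T>t_*$. If $p=5/2$, the same holds for $T\ge T_0(\Theta,\xi_0)$. If $1<p\le5/2$ and $T<t_*$, all nearby parameters with the same value of $b^{(p-1)/2}/a$ have equivalent laws, so neither $a$ nor $b$ can be recovered.*

*Proof.* 1) Here $\sum n^6m_n^2<\infty$, so Lemma 2.2 and Theorem 4.2 apply.

2), 3) Condition (W2) holds, and we compute $\varrho$. Let $H=p-5/2\in(0,1]$ and $\bar h=1-e^{-h}$. By Lemma 5.1, for $\omega\ge4$ and small $h$,
$$G(e^{-h}\omega)-G(\omega)=\omega^{2-p}\big(\Psi(\omega-\bar h\omega)-\Psi(\omega)\big)+O\big(h\omega^{2-p}+\omega^{3/2-p}\min(1,h\omega)\big).$$
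The squared $L^2$-norm of the error is $o(h^{2H})$ if $H<1$, and $O(h^2)$ if $H=1$. The range $\omega\le4$ contributes $O(h^2)$. The integral of the squared main term is
$$\sum_{s,t}\Psi_s\Psi_t\int_4^\infty\omega^{-1-2H}e^{i\omega(s-t)}\big(e^{-i\bar h\omega s}-1\big)\big(e^{i\bar h\omega t}-1\big)\,d\omega .$$
Each integral is at most $C(1+|s|)(1+|t|)\int_4^\infty\omega^{-1-2H}\min(1,h\omega)^2d\omega$. Since $\Psi_t$ decays exponentially, we may take limits termwise.

Let $H<1$ and substitute $\bar h\omega$ as the new variable. By the Riemann–Lebesgue lemma, the terms with $s\ne t$ are $o(h^{2H})$. For $s=t\neq0$, the integral is asymptotic to $\pi|th|^{2H}/(\Gamma(2H+1)\sin\pi H)$.

Let $H=1$. The range $\omega>1/h$ contributes $O(h^2)$. On the rest, the integrand is $\bar h^2st\,e^{i\omega(s-t)}/\omega+O(h^3)$. So the integral equals $t^2h^2\log(1/h)\mathbf 1_{\{s=t\}}+O(h^2)$.

Dividing by $2\pi\Sigma^2$, we obtain
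$$\varrho(h)^2\sim\mathcal C_Hh^{2H}\quad(H<1),\qquad\varrho(h)^2\sim\mathcal C_1h^2\log(1/h)\quad(H=1).$$
In both cases $\varrho(h)/h\to\infty$, so $\omega G'\notin L^2$ and $I_{bb}=\infty$. Theorems 4.5 and 4.6 apply with $r_T\sim(\mathcal C_HT)^{-1/(2H)}$ and $r_T\sim(\frac12\mathcal C_1T\log T)^{-1/2}$, respectively.

4) For $p\le5/2$, Lemma 5.1 gives, for $|\omega|\ge2$,
$$f(\omega)=\Sigma\omega^{-4}+|\omega|^{-2-p}\big(\Psi(\omega)+O(|\omega|^{-1}\log|\omega|)\big)\asymp|\omega|^{-2-\min(p,2)}. \tag{5.1}$$

*Recovery.* Let $\chi$ and $d$ be as in the proof of Theorem 4.7. Put $\Lambda(t)=\int\chi(s)\chi(s+t)\,ds$, which is positive exactly for $|t|<T$. For $N=2^j$ define the statistic
$$S_N(s)=\frac1{\log N}\int_N^{N^2}\omega^{1+p}\big(|d(\omega)|^2-\Lambda(0)\Sigma\omega^{-4}\big)\cos(\omega s)\,d\omega .$$
Since $\mathbb E|d|^2=(2\pi)^{-1}|\hat\chi|^2*f$ and $p<3$, (5.1) gives, uniformly in $s$,
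$$\mathbb ES_N(s)=\sum_t\Psi_t\Lambda(t)k_N(t-s)+o(1),\qquad k_N(r)=\frac1{\log N}\int_N^{N^2}\frac{\cos\omega r}\omega\,d\omega . \tag{5.2}$$
The sum is finite, $k_N(0)=1$ and $|k_N(r)|\le C/(N|r|)$.

Next, $S_N(s)-\mathbb ES_N(s)=J(F_\chi^*\psi F_\chi)$, where $\psi$ is supported in $N\le|\omega|\le N^2$ and $|\psi|\le C|\omega|^{\max(p,2)-3}/\log N$. The operator norm of $F_\chi^*\psi F_\chi$ is $O(N^{-1/2})$. Its Hilbert–Schmidt norm is $O(N^{-c})$ if $p<5/2$, and at most $C\sqrt{(1+T)/\log N}$ if $p=5/2$.

Let $t_0=\frac12\min_\Theta t_*$ and $t_1=\max_\Theta t_*$. Apply (G1) with $x=30\log N$ on a grid of mesh $N^{-20}$ in $[0,t_1]$. The Lipschitz constants of $S_N$ and $\mathbb ES_N$ are $O(N^{11})$ almost surely. By the Borel–Cantelli lemma,
$$\limsup_N\sup_{[0,t_1]}|S_N-\mathbb ES_N|\le\epsilon_T\quad\text{a.s.},$$
where $\epsilon_T=0$ if $p<5/2$, and $\epsilon_T=C(\Theta,\xi_0)\sqrt{1+T}$ if $p=5/2$.

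At the single point $s=0$, (G1) gives summable deviation probabilities in both cases. So $S_N(0)\to\Lambda(0)\nu^{p-1}/(4a)$ almost surely. If $|\Psi_{t_*}|\Lambda(t_*)>2\epsilon_T$, then (5.2) also gives
$$t_*=\inf\Big\{s\in[t_0,t_1]:\ \limsup_N\sup_{[t_0,s]}|S_N|>\epsilon_T\Big\}\quad\text{a.s.}$$
These two quantities determine $b$ and $a$. For $p<5/2$, the required inequality is equivalent to $T>t_*$. For $p=5/2$, it holds for large $T$ because $\Lambda(t_*)\ge T-t_*-2$.

*Equivalence.* Let $T<t_*$. Let $\vartheta$ have the same coefficient $\Psi_0$ as $\theta$ and a first return time greater than $T$, and denote its function $\Psi$ by $\Psi^\vartheta$. By (5.1),
$$f_\vartheta-f=(1+\omega^2)^{-1-p/2}(\Psi^\vartheta-\Psi)+g_1,\qquad g_1/f\in L^2\cap L^\infty .$$
The inverse transform of $(1+\omega^2)^{-1-p/2}$ is a Bessel kernel. Away from zero, it is smooth with bounded derivatives. The inverse transform of the first term above is a sum of translates of this kernel, with exponentially decaying weights and centres at a positive distance from $[-T,T]$. On $[-T,T]$ it therefore agrees with an even function $\check g_2\in C_c^\infty$.

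Hence $\Pi\psi_\vartheta\Pi=\Pi\big((g_1+g_2)/f\big)\Pi$, which is Hilbert–Schmidt by Lemma 2.3. Since $f_\vartheta\asymp f$, (G3) gives equivalence. ∎

*Remark 5.3.* Up to a constant factor and truncation of the modes, the noise simulated in [10] has $p=2$. For the untruncated stationary equation, one point sensor thus determines both parameters without error as soon as the first echo has returned. For $p=3$, the optimal error for $b$ is of order $1/T$. At $p=5/2$ we have not determined the shortest time needed for exact recovery.

## References

[1] N. H. Bingham, C. M. Goldie, J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[2] R. Dahlhaus, Small sample effects in time series analysis: a new asymptotic theory and a new estimate, *Ann. Statist.* 16 (1988).

[3] G. Da Prato, J. Zabczyk, *Stochastic Equations in Infinite Dimensions*, Cambridge University Press, 1992.

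[4] F. Delgado-Vences, J. J. Pavon-Español, Statistical inference for a stochastic wave equation with Malliavin calculus, arXiv:2104.04176.

[5] Z. Fei, J. Garnier, Passive imaging with ambient noise under wave speed mismatch: mathematical analysis and wave speed estimation, arXiv:2602.15623.

[6] A. A. Gushchin, U. Küchler, On estimation of delay location, *Stat. Inference Stoch. Process.* 14 (2011).

[7] I. A. Ibragimov, R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[8] I. A. Ibragimov, Yu. A. Rozanov, *Gaussian Random Processes*, Springer, 1978.

[9] J. Janák, Parameter estimation for stochastic partial differential equations of second order, arXiv:1806.04045.

[10] J. Janák, Parameter estimation for stochastic wave equation based on observation window, arXiv:1806.07743.

[11] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[12] J. Kim, D. Pollard, Cube root asymptotics, *Ann. Statist.* 18 (1990).

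[13] U. Küchler, Yu. A. Kutoyants, Delay estimation for some stationary diffusion-type processes, *Scand. J. Statist.* 27 (2000).

[14] W. Liu, S. V. Lototsky, Estimating speed and damping in the stochastic wave equation, arXiv:0810.0046.

[15] B. Markussen, Likelihood inference for a discretely observed stochastic partial differential equation, *Bernoulli* 9 (2003).

[16] A. Tiepner, M. Trabs, E. Ziebell, Statistical inference for the stochastic wave equation based on discrete observations, arXiv:2602.04708.

[17] A. Tiepner, E. Ziebell, Parameter estimation in hyperbolic linear SPDEs from multiple measurements, arXiv:2407.13461.

[18] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[19] P. Whittle, Estimation and information in stationary time series, *Ark. Mat.* 2 (1953).

[20] H. Zhang, Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics, *J. Amer. Statist. Assoc.* 99 (2004).

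[21] E. Ziebell, Non-parametric estimation for the stochastic wave equation, arXiv:2404.18823.
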